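\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Oscillations and Multiplicity of Stable Solutions for a Class of Quasi-Monotone Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first order mean field games on $[0,T]$ in which identical players in $\R^d$ pay a quadratic control cost, a multiple of the squared distance to their barycenter, and a bounded time-independent potential $V$. Each player's problem is strictly convex, and the game is quasi-monotone: $V_{x_ix_j}\le0$ for $i\ne j$, and $V_{x_ix_i}\le\lambda^2$. For $d\ge3$, the coordinates of a solution which is stable under the best reply map make a total of at most
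\[
\Big(\frac{(d-2)\lambda}{2}+o(1)\Big)\frac{T}{\log T}
\]
reversals of any fixed size. We construct a smooth potential, independent of $T$, which attains this bound, including the constant. For $d\le2$ there is at most one reversal. The number of stable solutions in a fixed ball, counted at a fixed resolution and up to changes of time parameter, is at most $\exp(CT/\log T)$. For $d\ge4$ this is also attained, up to the value of $C$.

\medskip\noindent
{\footnotesize{\bf AMS Mathematics Subject Classification.} 34B15, 34C12, 49N80, 91A16}
\end{abstract}

\section{Introduction}

Consider a mean field game in which every player $\xi\in[0,1]$ chooses a trajectory $x(\cdot,\xi)$ in $\R^d$ so as to minimize
\begin{equation}\label{cost}
\int_0^T\frac{|u(t)|^2}{2}+V(x(t))+\kappa\,|x(t)-b(t)|^2\,dt,\qquad \dot x=u,\quad x(0)=0,
\end{equation}
where $b(t)=\int_0^1x(t,\xi)\,d\xi$ is the barycenter. Our standing hypothesis is the following.
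\begin{itemize}
\item[{\bf (A).}] The potential $V$ and its derivatives up to order two are bounded and continuous, and $2\kappa>\|D^2V\|_\infty$ in the operator norm.
\end{itemize}
For each continuous $b$ the cost is then strictly convex, so all players have the same best reply $\Phi(b)$. The solutions of the game are the fixed points of $\Phi$, that is, the solutions of the two-point problem
\begin{equation}\label{bvp}
\ddot x=DV(x),\qquad x(0)=0,\qquad \dot x(T)=0.
\end{equation}
We use the notion of stability from \cite{BNR,BN}.

\begin{definition}[Stable Solution]
A solution $x$ of (\ref{bvp}) is stable if $\sup_{n\ge0}\|\Phi^n(b)-x\|_{\C^0}\to0$ as $\|b-x\|_{\C^0}\to0$. It is asymptotically stable if moreover $\Phi^n(b)\to x$ for all $b$ close to $x$.
\end{definition}

The structural assumption of this paper involves a constant $\lambda>0$.
\begin{itemize}
\item[{\bf (M).}] One has $V_{x_ix_j}\le0$ for all $i\ne j$, and $V_{x_ix_i}\le\lambda^2$ for all $i$.
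\end{itemize}
In terms of $y=\dot x+\lambda x$, the problem (\ref{bvp}) reads
\begin{equation}\label{sys}
\left\{\begin{array}{l}\dot x=y-\lambda x,\\[1mm] \dot y=DV(x)-\lambda^2x+\lambda y,\end{array}\right.
\qquad x(0)=0,\quad y(T)=\lambda x(T).
\end{equation}
Condition {\bf (M)} says exactly that this system of ODEs is quasi-monotone in the sense of Bociu, Nguyen and Roy \cite{BNR}.

Those authors construct minimal solutions of quasi-monotone two-point problems, and then turn to the game (\ref{cost}). Their Theorem 3.3 asserts that for large $T$ there are two stable solutions, one equal to zero and the other monotone in time. We ask how far a statement of this kind can be taken. How far from monotone can a stable solution be, and how many stable solutions can a long horizon produce? One caution is needed. The theorem in \cite{BNR} is printed with the sign $V_{x_ix_j}\ge0$, which does not give the quasi-monotonicity used in its proof; for $d=1$ it makes $V$ convex and the solution unique. We work with {\bf (M)}, and return to the printed sign in Remark \ref{sign}. Our proofs do not use results from \cite{BNR}.

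A scalar game with three solutions, two of them stable, was given by Bressan and Nguyen \cite{BN}. For other mean field games, Cirant \cite{Ci} obtained oscillating solutions by bifurcation, and Bayraktar and Zhang \cite{BZ} showed that the number of solutions can be unbounded as $T\to\infty$. Order methods yield minimal and maximal equilibria \cite{DFFN,LS} and, for submodular potential games, a selection principle \cite{DJS}. These works do not estimate the oscillations or the number of the stable solutions in terms of $T$. For random potentials which depend on time, the mean number of local minimizers of the action can grow exponentially \cite{FLRT}, so it matters that our $V$ is autonomous.

The closest results come from cooperative elliptic systems, where stability leads to rigidity. Kishimoto and Weinberger \cite{KW} proved that stable solutions of strictly cooperative Neumann problems on convex domains are constant. Fazly and Ghoussoub \cite{FG} extended an inequality of Sternberg and Zumbrun \cite{SZ} to gradient systems, and deduced the rigidity of bounded stable entire solutions in low dimension. This suggests that stable solutions of (\ref{bvp}) change direction only a bounded number of times. We show that this is true precisely when $d\le2$.

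\begin{definition}[Reversals]\label{rev}
Let $\delta>0$. For a scalar function $u$ on $[0,T]$, let $\Rev_\delta(u)$ be the largest $n$ for which there are times $t_0<\dots<t_{n+1}$ such that the increments $u(t_{k+1})-u(t_k)$ alternate in sign and have modulus at least $\delta$. It is zero if there are no such times. For $x:[0,T]\to\R^d$, set $\Rev_\delta(x)=\sum_i\Rev_\delta(x_i)$.
\end{definition}
Without stability $\Rev_\delta(x)$ can be of order $T$, as the pendulum $V(x)=\cos x$ shows.

\medskip\noindent{\bf Summary of Main Results.}
In Section 2 we prove that under {\bf (A)} and {\bf (M)} every stable solution satisfies $\Rev_\delta(x)\le d-1$ if $d\le2$, and
\begin{equation}\label{main}
\Rev_\delta(x)~\le~\frac{(d-2)\lambda}{2}\cdot\frac{T}{\log T}+C\,\frac{T\log\log T}{(\log T)^2}
\end{equation}
if $d\ge3$ and $T\ge3$ (Theorem \ref{upper}). Hence a fixed ball contains at most $\exp(CT/\log T)$ stable solutions which remain $\delta$ apart under changes of time parameter (Corollary \ref{count}).

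Section 3 contains the examples (Theorem \ref{lower}). For each $d\ge3$ there is one smooth potential which, for all large $T$, has an asymptotically stable solution attaining the leading term of (\ref{main}). For each $d\ge4$ there is one with at least $\exp(\lambda T/(8\log T))$ well separated, uniformly bounded, asymptotically stable solutions. These potentials are specially designed, and we make no claim about generic ones. We do not know whether the bound on the number of solutions is sharp for $d=3$.

\section{Upper bounds for stable solutions}

The change of variable $t\mapsto\lambda t$ replaces $(T,V,\kappa)$ by $(\lambda T,V/\lambda^2,\kappa/\lambda^2)$. We therefore take $\lambda=1$ in all proofs. The second variation of the action at a solution $x$ is
\[
Q(\zeta)~\doteq~\int_0^T|\dot\zeta|^2+\zeta\cdot D^2V(x)\,\zeta\,dt,\qquad \zeta\in H^1([0,T];\R^d),\quad\zeta(0)=0.
\]
We write $Q(\cdot,\cdot)$ for the bilinear form given by the same integral. The first lemma is the usual principle of linearized stability.

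\begin{lemma}\label{lin}
Assume {\bf (A)}. If $x$ is stable, then $Q\ge0$. If $Q(\zeta)>0$ for all $\zeta\ne0$, then $x$ is asymptotically stable.
\end{lemma}
\pf The best reply $z=\Phi(b)$ solves $-\ddot z+DV(z)+2\kappa(z-b)=0$ with $z(0)=\dot z(T)=0$. Subtracting (\ref{bvp}) gives $\Phi(b)-x=S_b(b-x)$, where
\[
S_b=2\kappa\Big(-\frac{d^2}{dt^2}+M_b+2\kappa\Big)^{-1},\qquad M_b=\int_0^1D^2V(x+s(z-x))\,ds,
\]
with the same boundary conditions. By {\bf (A)}, the operators $S_b:L^2\to\C^0$ are uniformly bounded. As $b\to x$ in $\C^0$ we thus have $M_b\to M_x$ uniformly, and $S_b\to S_x$ in norm, both on $L^2$ and on $\C^0$. The operator $S_x$ is compact, and it is self-adjoint and positive on $L^2$. Its eigenvalues are $2\kappa/(2\kappa+\nu)$, where $\nu$ ranges over the eigenvalues of $Q$.

If $Q$ is positive, then $S_x$ has spectral radius less than one. In an equivalent norm on $\C^0$, the $S_b$ are then uniform contractions for $b$ near $x$.

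If $Q$ takes a negative value, then the top eigenvalue of $S_x$ exceeds one. Let $\Pi$ be the orthogonal projection on its eigenspace. By the spectral gap, for $b$ near $x$ the operator $S_b$ preserves the cone $\|\zeta-\Pi\zeta\|_{L^2}\le\|\Pi\zeta\|_{L^2}$, and on this cone it multiplies $\|\Pi\zeta\|_{L^2}$ by at least a fixed factor greater than one. Hence $x$ is not stable.\eop

The velocity $v=\dot x$ solves $\ddot v=D^2V(x)v$. We denote by $v^+$ and $v^-$ its componentwise positive and negative parts, so that $v=v^+-v^-$.

\begin{proposition}\label{low}
Assume {\bf (A)} and {\bf (M)}, and let $x$ be stable. If $v^+(t_0)=0$, then $v^+\equiv0$ on $[t_0,T]$, and the same holds for $v^-$. In particular, if $d\le2$, then $\Rev_\delta(x)\le d-1$ for every $\delta>0$.
\end{proposition}
\pf Let $\zeta=v^+$ on $[t_0,T]$ and $\zeta=0$ on $[0,t_0]$. Since $v^+(t_0)=v^+(T)=0$, integration by parts gives
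\[
Q(\zeta)=\int_{t_0}^T\sum_{i\ne j}V_{x_ix_j}v_i^+v_j^-\,dt\le0.
\]
Thus $\zeta$ minimizes $Q$, and it solves $\ddot\zeta=D^2V(x)\zeta$ with $\dot\zeta(T)=0$. Since also $\zeta(T)=0$, it vanishes. The argument for $v^-$ is identical.

Let $t_0$ be the first time at which $v^+$ or $v^-$ vanishes. On $[t_0,T]$ all coordinates are monotone in the same direction. If $d=1$, then $t_0=0$. If $d=2$, then $v_1,v_2$ have constant and opposite signs on $[0,t_0)$. Hence only one of them can change sign, and only once.\eop

For $d\ge3$ we test $Q$ with cutoffs of $v^\pm$, following the idea of \cite{FG,SZ}. A single measure controls both the resulting loss of stability and the speed at which a coordinate leaves a turning point.

\begin{lemma}\label{meas}
Assume {\bf (A)} and {\bf (M)} with $\lambda=1$, and let $x$ be stable. There are nonnegative Radon measures $\mu_1,\dots,\mu_d$ on $(0,T)$ with the following properties.
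\begin{itemize}
\item[(i).] If $\tau,t\in(0,T)$ and $v_i(\tau)=0$, then $|v_i(t)|\le\int e^{|t-s|}\,d\mu_i(s)$, where the integral is over the closed interval between $\tau$ and $t$.
\item[(ii).] Let $w,\eta$ be scalar Lipschitz functions with compact support in $(0,T)$, and let $\eta=1$ on an interval containing the support of $w$. Then, for either sign,
\begin{equation}\label{CS}
\Big(\int w\,d\mu_i\Big)^2~\le~\int(\dot w^2+w^2)\,dt\cdot\int\dot\eta^2\,|v^\pm|^2\,dt.
\end{equation}
\end{itemize}
\end{lemma}
\pf Define the distribution $\mu_i=(v_i^\pm)''-\sum_jV_{x_ix_j}v_j^\pm$. By the equation for $v$, it does not depend on the sign. Kato's inequality $(v_i^+)''\ge{\bf 1}_{\{v_i>0\}}\ddot v_i$ yields
\[
\mu_i~\ge~-\sum_{j\ne i}V_{x_ix_j}\Big({\bf 1}_{\{v_i>0\}}v_j^-+{\bf 1}_{\{v_i\le0\}}v_j^+\Big)~\ge~0,
\]
so $\mu_i$ is a Radon measure. By {\bf (M)}, the function $u=|v_i|$ satisfies $u''-u\le2\mu_i$. At a zero $\tau$ of $u$, its left derivative is nonpositive. For $t>\tau$, variation of constants therefore gives
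\[
u(t)\le2\int_{[\tau,t]}\sinh(t-s)\,d\mu_i(s).
\]
The case $t<\tau$ is symmetric, and (i) follows.

For (ii), let ${\bf e}_i$ be the $i$-th basis vector. Then $Q(\eta v^\pm,w{\bf e}_i)=-\int w\,d\mu_i$ and $Q(w{\bf e}_i)\le\int(\dot w^2+w^2)\,dt$. Moreover,
\[
Q(\eta v^\pm)=\int\dot\eta^2|v^\pm|^2dt-\sum_j\int\eta^2v_j^\pm\,d\mu_j~\le~\int\dot\eta^2|v^\pm|^2dt.
\]
The Cauchy--Schwarz inequality for the nonnegative form $Q$ gives (\ref{CS}).\eop

We can now prove the main upper bound.

\begin{theorem}\label{upper}
Assume {\bf (A)} and {\bf (M)}, and let $d\ge3$, $T\ge3$, $\delta>0$. Every stable solution satisfies (\ref{main}), with a constant $C$ depending only on $d,\lambda,\delta$ and $\|V\|_\infty$.
\end{theorem}
\pf We show that most reversals keep their coordinate slow for a time close to $2\log T$, while two other coordinates move faster, in opposite directions.

\step{1} Since $|v|^2/2-V(x)$ is constant and $v(T)=0$, we have $|v|\le K\doteq1+2\|V\|_\infty^{1/2}$. Thus $\Rev_\delta(x)\le dKT/\delta$, and we may assume that $T$ is large. Set
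\[
c=\min\Big\{\frac{\delta}{8K},\frac1{\sqrt d}\Big\},\qquad\rho=(\log T)^2,\qquad\Theta=\frac{T}{\rho^3},\qquad\ell=\log(c\,\Theta).
\]
For each $i$ with $n=\Rev_\delta(x_i)\ge1$, choose the times in Definition \ref{rev} so as to maximize the sum of the moduli of the increments. Then $v_i$ vanishes at $t_1,\dots,t_n$. We call these times \emph{turning points}, each labelled by its coordinate $i$. Between two turning points with the same label, $x_i$ has total variation at least $\delta$, so they are at least $\delta/K$ apart. We discard the $O(\rho)$ turning points within distance $\rho+3$ of $0$ or $T$.

For a remaining turning point $\tau$, let $w_\tau(s)=e^{-|s-\tau|}$ for $|s-\tau|\le\rho$, and let $w_\tau$ decrease linearly to zero on the two adjacent unit intervals. Then $\int(\dot w_\tau^2+w_\tau^2)\le3$. Set $g_\tau=\int w_\tau\,d\mu_i$. By Lemma \ref{meas},
\begin{equation}\label{grow}
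g_\tau\le3K,\qquad\quad|v_i(t)|\le g_\tau\,e^{|t-\tau|}\quad\hbox{for }|t-\tau|\le\rho.
\end{equation}
If $g_\tau\le ce^{-\rho}$, then $x_i$ varies by at most $c<\delta$ on $[\tau,\tau+\rho]$. This interval then contains no other turning point with the same label. We discard these $O(T/\rho)$ points as well.

\step{2} Let $I_\tau=[\tau-\ell,\tau+\ell]$. Call $\tau$ \emph{bad} if one of the two sets
\[
F_\tau^\pm=\big\{t\in I_\tau:\ |v^\pm(t)|\le\Theta g_\tau\big\}
\]
has measure at least one. Sort the bad points by their label, by such a sign, and by the dyadic interval $(g,2g]$ containing $g_\tau$. Since $ce^{-\rho}<g_\tau\le3K$, there are $O(\rho)$ classes.

Suppose that one class contains $3N$ points at mutual distances greater than $2\rho+2$. Let $F$ and $F'$ be the unions of the sets $F_\tau^\pm$ over the first $N$ and the last $N$ of them. Let $w$ be the sum of the $w_\tau$ over the middle $N$. Apply (\ref{CS}) with
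\[
\eta(0)=0,\qquad\dot\eta=\frac{{\bf 1}_F}{|F|}-\frac{{\bf 1}_{F'}}{|F'|}.
\]
Since $|F|,|F'|\ge N$, we obtain
\[
(Ng)^2\le3N\cdot\frac{2(2\Theta g)^2}{N},
\]
and so $N\le5\Theta$. Each class therefore has $O(\rho\Theta)$ elements. The total number of bad points is $O(\rho^2\Theta)=O(T/\rho)$.

\step{3} Call the remaining turning points \emph{good}. For such a point, the set $G_\tau=I_\tau\setminus(F_\tau^+\cup F_\tau^-)$ has measure at least $2\ell-2>0$. In particular $\Theta g_\tau\le K$. By (\ref{grow}), the variation of $x_i$ on $I_\tau$ is at most $2c\,\Theta g_\tau\le\delta/4$. Hence the intervals $I_\tau$ of good points with the same label are disjoint.

We claim that each time $t$ belongs to at most $d-2$ of the sets $G_\tau$. Consider the good points with $t\in G_\tau$, and let $g$ be the largest of their values $g_\tau$. Their labels $i$ are distinct, and by (\ref{grow}) all of them satisfy $|v_i(t)|\le\Theta g/\sqrt d$. On the other hand, both $|v^+(t)|$ and $|v^-(t)|$ exceed $\Theta g$. So there are indices $j,k$ with
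\[
v_j(t)>\Theta g/\sqrt d,\qquad v_k(t)<-\Theta g/\sqrt d.
\]
These are distinct and are not among the labels, which proves the claim. Integrating in $t$, we conclude that
\[
\Rev_\delta(x)~\le~\frac{(d-2)\,T}{2\ell-2}+O\Big(\frac T\rho\Big).
\]
Since $\ell=\log T-6\log\log T+\log c$, this is (\ref{main}).\eop

The solutions of (\ref{bvp}) may form a continuum, so they have to be counted at a fixed resolution. We use the Fr\'echet distance
\[
{\rm dist}(x,x')=\inf_\varphi\|x-x'\circ\varphi\|_{\C^0},
\]
where $\varphi$ ranges over the increasing homeomorphisms of $[0,T]$. Let $\mathcal N(T,\delta,R)$ be the largest number of stable solutions with $\|x\|_{\C^0}\le R$ and mutual distances at least $\delta$.

\begin{corollary}\label{count}
Assume {\bf (A)} and {\bf (M)}, and fix $\delta,R>0$. For $T\ge3$ one has $\mathcal N(T,\delta,R)\le C$ if $d\le2$, and $\mathcal N(T,\delta,R)\le\exp(CT/\log T)$ if $d\ge3$, with $C$ independent of $T$.
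\end{corollary}
\pf Set $r=\delta/(10\sqrt d)$ and $s_0=0$. Let $s_{k+1}$ be the first time after $s_k$ at which $\max_i|x_i(t)-x_i(s_k)|=r$, and let $s_n$ be the last of these times smaller than $T$. In each step, some coordinate crosses an interval $[jr/2,(j+1)r/2]\subset[-R,R]$ with $j\in\mathbb Z$. If $p$ steps share the coordinate, the interval and the direction, then $\Rev_{r/2}(x)\ge2p-2$. Hence $n\le C(1+\Rev_{r/2}(x))$.

Record the half-open cubes of the grid $r\mathbb Z^d$ which contain $x(s_0),\dots,x(s_n)$. For a given $n$ there are at most $3^{dn}$ records. Two solutions with the same record have distance at most $3r\sqrt d<\delta$, as one sees by matching their times $s_k$. Now apply Proposition \ref{low} and Theorem \ref{upper}.\eop

\section{Examples attaining the bounds}

Let $d\ge3$. Our solutions resemble two relay races. One coordinate runs upward, one runs downward, and the other $d-2$ wait in potential wells. Just before a runner stops, it passes its energy to a waiting coordinate. A wait of length $\ell$ lowers the second variation by about $e^{-\ell}$. The exchanges link all runners of one direction into a chain which is fixed at $t=0$, and whose stiffness is $T^{-2}$ up to logarithms. Waits slightly longer than $2\log T$ should therefore be stable.

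Exponentially weak interactions between transition layers, and their role in stability, are familiar from \cite{CP,Sa}. Here the number of layers tends to infinity, and we give a direct construction.

\medskip\noindent{\bf The potential.}
Fix a smooth function $\chi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(-1,1)$. Set
\[
\phi(s)=\chi(s-15),\qquad\psi(s)=\chi(s+21).
\]
We call $(14,16)$ and $(-22,-20)$ the upper and lower \emph{gates}. Fix also a smooth function $h$ supported in $[-1,1]$, with $h(s)=1-s^2$ for $|s|\le1/2$ and $0\le h\le3/4$ elsewhere. Let
\[
E_m=e^{-\sqrt m},\qquad Z(s)=-\sum_{m\ge m_0}E_m\,h\big(m^3(s-1/m)\big).
\]
For large $m_0$ the terms have disjoint supports and $|Z''|\le1$. Since $E_m$ decays faster than every power of $m$, the function $Z$ is smooth and is flat at $0$. Given a small $\ve>0$, choose a smooth even function $W$ with $W''\le1$ such that
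\begin{itemize}
\item $W=0$ on $[0,1]$, $W>0$ on $(1,40)$, and $W=1/2$ on $[10,30]$;
\item $W(s)=(s-40)^2/2$ on $[39,41]$;
\item $W>-\ve/2$ on $[41,50)$, and $W(s)=-\ve/2+Z(s-50)$ for $s\ge50$.
\end{itemize}
The prescribed pieces can be joined, because the gaps have length $9$ and $W''$ is constrained only from above. With $a=\lfloor(d-2)/2\rfloor$, define
\[
A(x)=\sum_i\phi(x_i)-a,\qquad B(x)=\sum_i\psi(x_i)-a-2,
\]
\begin{equation}\label{V}
V(x)=\sum_iW(x_i)+\frac\ve2\Big[A+B-2AB-\sum_i\big(\phi-\phi^2+\psi-\psi^2\big)(x_i)\Big].
\end{equation}
This function is bounded together with all its derivatives, and
\[
V_{x_ix_j}=-\ve\big(\phi'(x_i)\psi'(x_j)+\psi'(x_i)\phi'(x_j)\big)\le0\qquad\hbox{for }i\ne j.
\]
Moreover $V_{x_ix_i}=W''(x_i)$ if $x_i$ is outside the gates, and $V_{x_ix_i}=O(\ve)$ if it is inside. We fix $\ve$ so small that {\bf (M)} holds with $\lambda=1$.

Let $\theta\in\{0,1/2\}$. We start from a point $\bar x$ with two coordinates equal to $\theta$, with $a$ coordinates equal to $40$, and with the remaining $d-2-a\ge1$ equal to $-40$. Note that $DV(\bar x)=0$. At the end we translate $\bar x$ to the origin.

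The equation $\ddot x=DV(x)$ will be needed in three situations.
\begin{itemize}
\item[(a)] A coordinate outside the gates solves $\ddot s=W'(s)$. Its \emph{energy} $\dot s^2/2-W(s)$ is constant.
\item[(b)] Suppose that $x_i=15+\alpha$ and $x_j=-21+\beta$, with $|\alpha|,|\beta|\le3$. Of the other coordinates, let $a$ be above both gates, one between them, and the rest below both. Then the bracket in (\ref{V}) equals $(\chi(\alpha)-\chi(\beta))^2$, so
\begin{equation}\label{ab}
\ddot\alpha=\ve\big(\chi(\alpha)-\chi(\beta)\big)\chi'(\alpha),\qquad\ddot\beta=\ve\big(\chi(\beta)-\chi(\alpha)\big)\chi'(\beta).
\end{equation}
\item[(c)] Starting from $A=B=0$, let one coordinate cross the upper gate upward, and afterwards let one cross the lower gate downward, each while no other coordinate is in a gate. The bracket equals $\phi^2$ during the first crossing and $1+(1-\psi)^2$ during the second. These coordinates thus solve $\ddot s=W_\pm'(s)$, where
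\[
W_+=W+\frac\ve2\phi^2,\qquad W_-=W+\frac\ve2(1-\psi)^2.
\]
Here $W_\pm(\pm s)$ is nonnegative for $0\le s\le50$, and equals $Z(s-50)$ for $s\ge50$.
\end{itemize}

In situation (b), any small transfer of energy is possible.

\begin{lemma}\label{exch}
For $p\in\R^3$ near $0$ there is a solution $(\alpha_p,\beta_p)$ of (\ref{ab}) on $[-2,2]$, depending smoothly on $p$, with $\alpha_0(t)=\beta_0(t)=t$. Its pair of energies $\frac12(\dot\alpha_p^2-1,\dot\beta_p^2-1)$ equals $(p_1,p_2)$ at $t=-2$, and $(p_3,\,p_1+p_2-p_3)$ at $t=2$.
\end{lemma}
\pf Map the Cauchy data at $t=0$ to $\alpha(0)+\beta(0)$ and the first three of these energies. An element $(\hat\alpha,\hat\beta)$ of the kernel of the differential at $(t,t)$ satisfies
\[
\hat\alpha''=-\hat\beta''=\ve\chi'(t)^2(\hat\alpha-\hat\beta),\qquad(\hat\alpha+\hat\beta)(0)=\hat\alpha'(\pm2)=\hat\beta'(-2)=0.
\]
Thus $\hat\alpha+\hat\beta\equiv0$, and $\hat\alpha''=2\ve\chi'(t)^2\hat\alpha$ with Neumann conditions. Multiplying by $\hat\alpha$ and integrating, we get $\hat\alpha\equiv0$. The inverse function theorem gives the family. The fourth energy follows from conservation of the total energy, since $\chi(\alpha)=\chi(\beta)$ at $t=\pm2$.\eop

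We call $(\alpha_p,\beta_p)(t)$ an ascending \emph{exchange}, and $(\alpha_p,\beta_p)(-t)$ a descending one.

\medskip\noindent{\bf Schedules.}
Of the two coordinates starting at $\theta$, one is the first ascending runner and the other is the first descending runner. Consider events $1^+,1^-,\dots,n^+,n^-$, in this order. At $k^+$ the ascending runner retires to the well at $40$, and a coordinate is called from the well at $-40$ to replace it. At $k^-$ the descending runner retires to $-40$, and a coordinate is called from $40$ to replace it. A \emph{schedule} specifies which coordinate is called at each event. Two further events $(n+1)^\pm$ close the race. In these, the last runners cross the gates alone, as in (c), and retire to the shallow wells at $\pm(50+1/m)$, for an index $m$ chosen below.

A stay in a well is a \emph{rest}. It is \emph{initial} if it begins at time $0$, \emph{final} if it ends at time $T$, and \emph{interior} otherwise. A coordinate which never runs is kept constant and is not counted among the rests. Give the events $k^+$ and $k^-$ the ranks $k$ and $k+\theta$. The \emph{span} of an interior rest is the difference of the ranks of the two events which bound it.

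In each well the equation is $\ddot z=\omega^2z$ for $|z|\le\rho$, where $z$ is the displacement from the center, measured toward the origin. Here $(\rho,\omega)=(1,1)$ for the wells at $\pm40$, and $(\rho,\omega)=(m^{-3}/2,\,m^3\sqrt{2E_m})$ for the shallow wells. On a rest of length $\ell$ we use the following solutions, listed with their energies $e=(\dot z^2-\omega^2z^2)/2$:
\begin{equation}\label{rest}
\begin{array}{lll}
\hbox{initial:}&\displaystyle z=\frac{\sinh t}{\sinh\ell},&\displaystyle e=\frac1{2\sinh^2\ell},\\[4mm]
\hbox{interior or final:}\quad&\displaystyle z=\rho\,\frac{\cosh\omega(t-t^*)}{\cosh\omega L},\quad&\displaystyle e=-\frac{\omega^2\rho^2}{2\cosh^2\omega L}.
\end{array}
\end{equation}
For an interior rest, $t^*$ is its midpoint and $L=\ell/2$. For a final rest, $t^*=T$ and $L=\ell$.

\begin{proposition}\label{real}
Let $q>0$ and $\gamma>2/q$. For every sufficiently large $T$ there is an integer $n=(1+o(1))\,T/(\gamma\log T)$ with the following property. Every schedule with $2n$ calls whose spans are all at least $q$ is followed by a solution of
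\[
\ddot x=DV(x),\qquad x(0)=\bar x,\qquad\dot x(T)=0,
\]
with values in $[-51,51]^d$ and with $Q(\zeta)>0$ for all $\zeta\ne0$.
\end{proposition}
\pf All estimates below are uniform with respect to the schedule.

\step{1} With $p=(E_m,0,0)$, define
\[
P_m=4+\int_{-21+\beta_p(2)}^{15+\alpha_p(-2)}\frac{ds}{\sqrt{2(E_m+W(s))}}.
\]
On the range of integration, $W$ vanishes exactly on $[-1,1]$. By dominated convergence $P_m\sqrt{2E_m}\to2$, and hence $P_{m+1}/P_m\to1$. We can thus choose $m=m(T)$ so that $P\doteq P_m=(\gamma+o(1))\log T$. Set
\[
E=E_m,\qquad\Delta=E_m-E_{m+1},\qquad n=\big\lfloor(T-\sqrt T)/P\big\rfloor.
\]
Then $E$ is comparable to $(\log T)^{-2}$, and $E^2\le\Delta\le E/4$ for large $T$.

\step{2} Assign a trial energy $e_r$ to each rest $r$, with $\sum_r|e_r|\le\Delta/2$. These numbers determine a timetable, as follows.

We first define the energies $H_k^\pm$ of the runners, going backward in $k$. Let $H_{n+1}^\pm=E+e_r$, where $r$ is the final rest of the last runner. If the event $k^\pm$ ends the rest $r$ and begins the rest $r'$, we require
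\begin{equation}\label{bal}
H_k^\pm+e_r=H_{k+1}^\pm+e_{r'}.
\end{equation}
Lemma \ref{exch} provides an exchange, in the appropriate direction, with these four energies.

We then build each race forward in time. The first runner leaves $\theta$ at time $0$ with energy $H_1^\pm$. It moves by (a) until it reaches the initial position of the first exchange. This exchange occupies a \emph{window} $[t_1^\pm-2,t_1^\pm+2]$. The new runner then moves by (a) to the initial position of the second exchange, and so on. The last runner continues by (c) to the edge of its shallow well. Its window $[t_{n+1}^\pm-2,t_{n+1}^\pm+2]$ begins when it reaches $13$ or $-19$, respectively.

Finally, we use (a) to extend each called coordinate backward in time from its window, and each retiring coordinate forward, until it reaches $\pm39$. Let $\mathcal L_r(e)$ be the time which this timetable leaves for the rest $r$.

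Along all these motions the squared speed is at least $\Delta$. For the last runners this holds because $W_\pm\ge-E_{m+1}$ up to the edge of the $m$-th shallow well. Every travel time is an integral of the reciprocal speed over a bounded interval, whose endpoints depend smoothly on the energies in the adjacent exchanges. It is therefore Lipschitz in those energies, with constant at most $C\Delta^{-3/2}$.

\step{3} For $e=0$ all runners have energy $E$, and $t_k^\pm=t_1^\pm+(k-1)P+O(E)$ for $k\le n+1$. Since $W$ is even and equals $1/2$ on $[10,30]$, we find
\begin{equation}\label{off}
t_1^+=\Big(\frac{1-\theta}2+o(1)\Big)P,\qquad t_k^--t_k^+=\frac{2\theta}{\sqrt{2E}}+6+O(E)=(\theta+o(1))P.
\end{equation}
The trips between the windows and $\pm39$ take a bounded time, and those of the last runners take a time $O(\Delta^{-1/2})$. Fix $\nu>0$ with $2+\nu<q\gamma$. For large $T$, the lengths $\bar\ell_r=\mathcal L_r(0)$ satisfy
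\[
\bar\ell_r~\ge~\begin{cases}(2+\nu)\log T&\hbox{if $r$ is interior,}\\ \sqrt T/2&\hbox{if $r$ is final,}\\ kP/5&\hbox{if $r$ is initial and is ended by the event $k^\pm$.}\end{cases}
\]

Take any $(\ell_r)$ in the cube $\prod_r[\bar\ell_r-1,\bar\ell_r+1]$, and define $e_r$ by (\ref{rest}). Since $\sqrt{2E}\le\omega\le1$, we have
\begin{equation}\label{small}
|e_r|\le CT^{-2-\nu}\qquad\hbox{for interior and final rests.}
\end{equation}
There are $O(n)$ such rests. An initial rest ended by $k^\pm$ has $|e_r|\le Ce^{-2kP/5}$, and by (\ref{bal}) it affects only $H_1^\pm,\dots,H_k^\pm$. Consequently, for some $c>0$,
\[
\sum_r|e_r|+\sum_{k,\pm}|H_k^\pm-E|~\le~Cn^2T^{-2-\nu}+C\max_{k\ge1}ke^{-2kP/5}~\le~CT^{-c}.
\]
So Step 2 applies, and each time in the timetable differs from its value for $e=0$ by at most $C\Delta^{-3/2}T^{-c}=o(1)$. The continuous map $(\ell_r)\mapsto(\mathcal L_r(e))$ thus sends the cube into itself. By Brouwer's theorem it has a fixed point.

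At the fixed point, fill the rests with the functions (\ref{rest}). Positions, energies and directions agree at every junction. We obtain a $\C^1$ curve $x$ with $x(0)=\bar x$ and $\dot x(T)=0$. By (\ref{off}), the windows are disjoint and occur in the order of the schedule. A coordinate is in a gate only during a window in which it takes part. Hence the hypotheses of (b) hold in the first $2n$ windows, and those of (c) hold in the last two. It follows that $\ddot x=DV(x)$ on $[0,T]$.

\step{4} To prove that $Q$ is positive, we use Jacobi's substitution along the runners; compare \cite{FG} for systems. The \emph{run} $J_k^\pm$ is the time interval during which the $k$-th runner of the given direction travels from its starting point, or from the end of one rest, to its next rest. If this runner is $x_i$, then $\pm v_i\ge\sqrt\Delta$ on $J_k^\pm$. Given a test function $\zeta$, set $\sigma_k^\pm=\zeta_i/v_i$ on $J_k^\pm$. Dropping the indices of $\sigma$, we have
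\[
\dot\zeta_i^2=v_i^2\dot\sigma^2+\big(v_i\dot v_i\sigma^2\big)'-\sigma^2v_i\sum_jV_{x_ix_j}v_j.
\]
The mixed derivatives of $V$ vanish along $x$, except between the two partners of an exchange. Summing over the runs, we obtain
\begin{equation}\label{dec}
Q(\zeta)~\ge~\mathcal D+\sum_rQ_r,
\end{equation}
where the nonnegative contribution of the constant coordinates has been dropped, and
\[
\mathcal D=\sum_{\pm}\sum_{k=1}^{n+1}\int_{J_k^\pm}v_i^2\,(\dot\sigma_k^\pm)^2dt+\sum_\pm\sum_{k=1}^n\int_{t_k^\pm-2}^{t_k^\pm+2}\ve\chi'(\alpha)\chi'(\beta)\,\dot\alpha\dot\beta\,\big(\sigma_k^\pm-\sigma_{k+1}^\pm\big)^2dt.
\]
The term $Q_r$ is the integral of $\dot\zeta_i^2+\omega^2\zeta_i^2$ over the rest $r$, plus the boundary terms of the adjacent runs. These are $\zeta_i^2\dot v_i/v_i$ where a run ends, and $-\zeta_i^2\dot v_i/v_i$ where a run begins.

Both partners in an exchange move in the same direction. The weight in the second sum is therefore nonnegative, and it is bounded below by a positive constant for $|t-t_k^\pm|\le1/2$. So each window contains a time at which $(\sigma_k^\pm-\sigma_{k+1}^\pm)^2$ is at most $C$ times the corresponding integral. Start from $\sigma_1^\pm(0)=0$ and pass from one runner to the next at these times. The runs have total length at most $dT$, so the Cauchy--Schwarz inequality gives
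\begin{equation}\label{poin}
S~\doteq~\max_{k,\pm}\|\sigma_k^\pm\|_{\C^0}^2~\le~C\Big(\frac T\Delta+n\Big)\mathcal D~\le~\frac{CT}{\Delta}\,\mathcal D.
\end{equation}

\step{5} It remains to estimate $Q_r$. On an initial rest $[0,\ell]$ we have $\zeta_i(0)=0$. The integral is then at least $\zeta_i(\ell)^2\coth\ell$, while the boundary term is $-\zeta_i(\ell)^2\tanh\ell$. Hence $Q_r\ge0$.

A final rest, or one half of an interior rest, is an interval of length $L$ with a junction at one end. The integral over it is at least $\omega\tanh(\omega L)\,\zeta_i^2$, and the boundary term is $-\omega\coth(\omega L)\,\zeta_i^2$. Here $\zeta_i$ is evaluated at the junction, where $\zeta_i^2=\omega^2\rho^2\tanh^2(\omega L)\,\sigma^2$. By (\ref{rest}), the sum is at least
\[
-2\omega|e_r|\tanh(\omega L)\,\sigma^2~\ge~-2|e_r|\,S.
\]
Combining this with (\ref{small}), (\ref{dec}) and (\ref{poin}), we get for large $T$
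\[
Q(\zeta)~\ge~\mathcal D-CnT^{-2-\nu}S~\ge~\Big(1-\frac{CT^{-\nu}}{\Delta}\Big)\mathcal D~\ge~\frac{\mathcal D}2.
\]
If $\mathcal D=0$, then by (\ref{poin}) each $\zeta_i$ vanishes on the runs of $x_i$. In that case $Q(\zeta)\ge\int_0^T|\dot\zeta|^2dt$, which is positive unless $\zeta=0$.\eop

Two choices of schedules now show that the bounds of Section 2 are attained.

\begin{theorem}\label{lower}
Let $d\ge3$, $\lambda>0$ and $R=100\sqrt d$. In each case below there is a smooth potential $V$, bounded with all its derivatives and satisfying {\bf (M)} and $DV(0)=0$, for which the statement holds whenever $2\kappa>\|D^2V\|_\infty$.
\begin{itemize}
\item[(i).] For every large $T$, the game (\ref{cost}) has an asymptotically stable solution $x^T$ with $\|x^T\|_{\C^0}\le R$, such that
\[
\lim_{T\to\infty}\frac{\log T}{T}\,\Rev_\delta(x^T)=\frac{(d-2)\lambda}2\qquad\hbox{for all }0<\delta\le1.
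\]
\item[(ii).] If $d\ge4$, then for every large $T$
\[
\mathcal N(T,1,R)~\ge~\exp\Big(\frac{\lambda T}{8\log T}\Big),
\]
and this number is reached by asymptotically stable solutions.
\end{itemize}
\end{theorem}
\pf We use the potential $V(\bar x+\cdot)$, with $V$ as in (\ref{V}). By Lemma \ref{lin}, the translates of the solutions in Proposition \ref{real} are asymptotically stable. They lie in the ball of radius $R$.

\step{1} For (i), choose $\theta$ so that $a+\theta=(d-2)/2$. At each event, call a coordinate which has waited longest in the relevant well. The runner retiring at $k^+$ is then called at $(k+a)^-$, and the one retiring at $k^-$ is called at $(k+d-2-a)^+$. All spans equal $(d-2)/2$, so Proposition \ref{real} applies for every $\gamma>4/(d-2)$.

There are at least $2n-d$ interior rests, and each gives a reversal of size greater than one. Thus
\[
\Rev_\delta(x)\ge\Rev_1(x)\ge\Big(\frac2\gamma+o(1)\Big)\frac T{\log T}.
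\]
Let $\gamma$ decrease to $4/(d-2)$ sufficiently slowly as $T\to\infty$. Together with Theorem \ref{upper}, this proves (i).

\step{2} For (ii), take $\theta=1/2$. Every span is now at least $1/2$, so with $\gamma=5$ all schedules are realized. At each descending event there are $a+1\ge2$ coordinates to choose from. We obtain $2^n$ solutions whose lists of descending calls are all different. Since $(\log2)/5>1/8$, it suffices to show that any two of them satisfy ${\rm dist}(x,x')\ge1$.

Suppose that the lists first differ at $k^-$, where $x$ calls the coordinate $i$ and $x'$ calls $j\ne i$. Let $n_i,n_j$ be the numbers of earlier descending calls of these coordinates. Assume that $\|x-x'\circ\varphi\|_{\C^0}<1$ for some increasing homeomorphism $\varphi$.

Let $s$ be the first time after the event $k^-$ at which $x_i=0$. By then $x_i$ has descended $n_i+1$ times from $39$ to $0$. So by the time $\varphi(s)$, the coordinate $x_i'$ has descended $n_i+1$ times from $38$ to $1$. Since $x'$ does not call $i$ at $k^-$, it must already have passed the event $(k+1)^-$. Hence $x_j'$ has descended $n_j+1$ times from $39$ to $0$ by the time $\varphi(s)$, and $x_j$ has descended $n_j+1$ times from $38$ to $1$ by the time $s$. But $s$ precedes the event $(k+1)^-$ of $x$, so $x_j$ has completed only $n_j$ such descents. This contradiction proves (ii).\eop

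\begin{remark}{\rm
The two-point problems in \cite{BNR} have a constant terminal condition $y(T)=\bar y$. For the system (\ref{sys}), this amounts to adding the terminal cost $\lambda|x(T)|^2/2-\bar y\cdot x(T)$, which adds $\lambda|\zeta(T)|^2$ to $Q$. The proof of Theorem \ref{upper} needs only a bound on $|\dot x|$ and the inequality $Q\ge0$ for compactly supported $\zeta$, so it covers such solutions too. The solution $x^T$ of Theorem \ref{lower} solves this problem for the bounded datum $\bar y=\lambda x^T(T)$, with positive second variation.}
\end{remark}

\begin{remark}\label{sign}{\rm
After doubling the dimension, the same solutions occur under the sign conditions printed in \cite[Theorem 3.3]{BNR}, provided that quadratic growth of the potential is allowed. Up to a constant, (\ref{V}) has the form $\sum_iG(x_i)-\ve A(x)B(x)$. For large $K$, set
\[
\widetilde V(x,x')=\sum_i\big(G(x_i)+G(x_i')\big)-\ve A(x)B(x')-\ve A(x')B(x)+K|x-x'|^2.
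\]
Each solution $x$ above gives a solution $(x,x)$. By symmetry, its second variation splits into a part equal to $2Q(\zeta)$ on the pairs $(\zeta,\zeta)$, and a part on the pairs $(\zeta,-\zeta)$ which is positive for large $K$. Lemma \ref{lin} still applies, because it uses only the continuity of the Hessian and its bound by $2\kappa$. After the reflection $x'\mapsto-x'$, all second derivatives of $\widetilde V$ are nonnegative and the diagonal ones are positive.}
\end{remark}

\end{document}
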